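# Solution existence for nonsmooth robust optimization problems with unbounded uncertainty sets and no constraint qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the existence of global optimal solutions to nonsmooth, nonconvex robust optimization problems whose uncertainty sets are closed but possibly unbounded. The data are upper semicontinuous in the uncertain parameters and Lipschitz in the decision variable, uniformly on bounded sets, and some feasible point has finite worst-case cost. No constraint qualification and no closedness of the partial subdifferentials is assumed. The main tool is a tangency variety of the Lagrangian in the space of scenarios and multipliers. It gives necessary and sufficient conditions of Palais–Smale and M-tameness type, from which the existence theorem of Hung, Chuong and Anh follows. For data definable in an o-minimal structure, our sets of critical, weak Palais–Smale and tangency values are finite, whereas the earlier sets can be intervals even for piecewise linear data.

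**Keywords** Robust optimization · Solution existence · Unbounded uncertainty set · Tangency variety · Palais–Smale condition · O-minimal structure

## 1 Introduction

Attainment of the infimum on an unbounded feasible set has been studied since the theorem of Frank and Wolfe [5]. For nonconvex problems, a productive approach compares the critical values of the objective with its critical values at infinity; see [7, 8, 10, 14]. In robust optimization, the objective and the feasible set are given only implicitly, through infinitely many scenarios, and the difficulty is to carry out this comparison in terms of the data.

We study the robust problem

$$\min_{x\in\mathbb R^n}\Big\{\sup_{\tau\in\mathcal T}f(x,\tau)\ \Big|\ x\in\Omega,\ h_i(x,u_i)\le0\ \ \forall u_i\in\mathcal V_i,\ i=1,\dots,m\Big\}.\tag{P}$$

Here $m\ge0$, the sets $\Omega\subset\mathbb R^n$, $\mathcal T$ and $\mathcal V_i$ are nonempty closed subsets of Euclidean spaces, and $f:\mathbb R^n\times\mathcal T\to\mathbb R$, $h_i:\mathbb R^n\times\mathcal V_i\to\mathbb R$. Let $S$ be the feasible set and put

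$$F(x):=\sup_{\tau\in\mathcal T}f(x,\tau),\qquad D:=\{x\in S\mid F(x)<\infty\},\qquad\alpha^*:=\inf_{x\in S}F(x).$$

We assume throughout that $D\ne\emptyset$ and that the following condition holds.

**(H)** Each $g\in\{f,h_1,\dots,h_m\}$ is upper semicontinuous in its uncertain parameter $a$. For every $r>0$ there is $\ell_r$ such that $|g(x,a)-g(x',a)|\le\ell_r\|x-x'\|$ whenever $\|x\|,\|x'\|,\|a\|\le r$.

The function $F$ may then be discontinuous, and worst-case scenarios need not exist.

The closest earlier result is due to Hung, Chuong and Anh [6, Theorem 5.2]. They characterized solvability of (P) under (H) and three further assumptions: compactness of the uncertainty sets, a closedness condition (B) on the partial subdifferentials, and a robust qualification (RQ). Their work builds on that of Kim, Mordukhovich, Pham and Tuyen [7], whose conditions involve the subdifferential of a locally Lipschitz objective and the normal cone to the feasible set. Pham [14] and Lee, Lee and Pham [10] reduced solvability of polynomial and semi-algebraic problems, under qualification conditions, to a comparison of finitely many numbers. Using [7] or [10] for (P) requires subgradients of $F$ and normals to $S$, and the three assumptions in [6] serve to express these objects through the data. For finite minimax programs, Tuyen, Bae and Kim [18] gave sufficient conditions under a qualification at infinity.

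Our question is whether solvability can be characterized through the data when all three assumptions are dropped. None of them can simply be deleted from the Palais–Smale statements of [6] (Example 5.1). Moreover, even when they hold, every feasible point of a piecewise linear problem can be critical in the sense of [6] (Example 4.1).

We resolve both difficulties by treating scenarios and multipliers as a single variable of the Lagrangian, and by requiring tangency and asymptotic stationarity in that variable too. Under the standing assumptions alone, this yields an estimate for the subdifferential of the constrained worst-case objective (Theorem 3.1) and necessary and sufficient conditions for solvability (Theorem 5.1). Under the assumptions of [6], our sets of real test values are contained in theirs, and their theorem follows (Corollary 5.1). For definable data, solvability is decided by finitely many values (Theorem 4.2). We also obtain weak Palais–Smale sequences at any finite inf-sup value of a $C^1$ function, without convexity or compactness (Corollary 5.2).

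Several ingredients come from earlier work. Limits of penalized problems underlie sequential optimality conditions such as those of [1]. Subdifferentials of suprema over arbitrary index sets are estimated through partial subgradients in [11, 13]. Stationarity in the maximization variable is used by Pauwels [12] for definable Lipschitz min-max problems. Our choice of truncation radii is an instance of Struwe's monotonicity trick [17]. The finiteness proof uses a version of Schechtman's theorem on limits of definable gradients [16], and its conclusion is in the spirit of the Sard theorem of Kurdyka, Orro and Simon [9].

Section 2 collects the tools. Section 3 introduces the Lagrangian tangency variety and proves the subdifferential estimate. Section 4 treats the asymptotic conditions and their finiteness. Section 5 contains the existence theorem, and Section 6 concludes.

## 2 Preliminaries

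We write $\widehat\partial g$ and $\partial g$ for the Fréchet and limiting subdifferentials, $N(x;\Omega)$ for the limiting normal cone, and $\delta_\Omega$ for the indicator function; see [15]. Thus $v\in\partial g(x)$ means that there are $x_k\to x$ and $v_k\in\widehat\partial g(x_k)$ with $g(x_k)\to g(x)$ and $v_k\to v$. The map $N(\cdot;\Omega)$ has closed graph. The upper subdifferentials are $\widehat\partial^+g:=-\widehat\partial(-g)$ and $\partial^+g:=-\partial(-g)$. We put $t_+:=\max\{t,0\}$ and $\min\emptyset:=+\infty$.

**Lemma 2.1** (See [15, Proposition 8.5]). *If $v\in\widehat\partial g(\bar x)$, there are a closed ball $U$ centered at $\bar x$ and a function $\varphi$ of class $C^1$ near $U$ such that $\varphi(\bar x)=g(\bar x)$, $\nabla\varphi(\bar x)=v$ and $g\ge\varphi+\|\cdot-\bar x\|^2$ on $U$.*

**Lemma 2.2** (See [3, Chapter 2] and [15, Chapters 9 and 10]). *Let $g,g_1,g_2$ be locally Lipschitz.*

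(i) *The set $\operatorname{co}\partial g(x)$ is the convex hull of all limits of gradients $\nabla g(x_k)$ at differentiability points $x_k\to x$. It contains $\widehat\partial^+g(x)$.*

(ii) *One has $\operatorname{co}\partial(g_1+g_2)(x)\subset\operatorname{co}\partial g_1(x)+\operatorname{co}\partial g_2(x)$.*

(iii) *If $x$ is a local minimizer of $g$ on a closed set $C$, then $0\in\partial g(x)+N(x;C)$.*

The word *definable* refers to a fixed o-minimal structure on the real field, for instance that of the semi-algebraic sets. We use the following facts from [4].

- Sets described by first-order formulas in definable data are definable.
- An infinite definable subset of $\mathbb R$ contains an interval.
- Definable functions of one variable are piecewise $C^1$ and monotone.
- Definable set-valued maps have definable selections on their domains.
- Definable maps admit $C^1$ cell decompositions.

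The projection formula of Bolte, Daniilidis, Lewis and Shiota gives a chain rule along curves.

**Lemma 2.3** (See [2]; cf. [10, Lemma 2.16]). *Let $g$ be proper, lower semicontinuous and definable. Let $x(\cdot)$ and $v(\cdot)$ be definable curves on an open interval with $v(t)\in\partial g(x(t))$. Then $(g\circ x)'(t)=\langle v(t),x'(t)\rangle$ for all but finitely many $t$.*

For comparison, we recall the objects of [6]. Put $H_i(x):=\sup_{u_i\in\mathcal V_i}h_i(x,u_i)$, and let $\mathcal T(x)$ and $\mathcal V_i(x)$ be the sets on which the suprema $F(x)$ and $H_i(x)$ are attained. Define

$$G_0(x):=\operatorname{co}\bigcup_{\tau\in\mathcal T(x)}\partial_xf(x,\tau),\qquad G_i(x):=\operatorname{co}\bigcup_{u_i\in\mathcal V_i(x)}\partial_xh_i(x,u_i).$$

For compact uncertainty sets, assumption (A) of [6] is equivalent to (H). The other two conditions are as follows.

**(B)** For every $x$, the map $\partial_xf$ is closed at $(x,\tau)$ for each $\tau\in\mathcal T(x)$, and $\partial_xh_i$ is closed at $(x,u_i)$ for each $u_i\in\mathcal V_i(x)$.

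**(RQ)** at $x\in S$: the inclusion $0\in\sum_{i=1}^m\mu_iG_i(x)+N(x;\Omega)$ with $\mu\in\mathbb R^m_+$ forces $\mu=0$.

Without reference to a point, (RQ) is required on all of $S$. The condition $(\mathrm{RQ})_\infty$ requires it only outside a bounded set.

For $x\in S$, let $M(x)$ be the union of the sets

$$G_0(x)+\sum_{i=1}^m\mu_iG_i(x)+N(x;\Omega),\qquad\mu_i\ge0,\quad\mu_iH_i(x)=0,$$

and put $\mathcal R(x):=\operatorname{dist}(0,M(x))$. The extended tangency variety $\Lambda(\mathrm P)$ consists of the points $x\in S$ such that

$$0\in\sum_{i=0}^m\mu_iG_i(x)+\lambda x+N(x;\Omega)$$

for some nonzero $(\mu,\lambda)\in\mathbb R_+^{m+1}\times\mathbb R$ with $\mu_iH_i(x)=0$ for $i\ge1$.

Put $C_y(\mathrm P):=\{F(x)\mid x\in S,\ F(x)\le y,\ \mathcal R(x)=0\}$. The sets $\widetilde K_y^\infty(\mathrm P)$, $K_y^\infty(\mathrm P)$ and $T_y^\infty(\mathrm P)$ consist of the real limits of $F(x_k)$ along sequences in $S$ with $\|x_k\|\to\infty$, $F(x_k)\le y$ and, respectively,

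$$\mathcal R(x_k)\to0,\qquad\|x_k\|\mathcal R(x_k)\to0,\qquad x_k\in\Lambda(\mathrm P).$$

## 3 Lagrangian tangency variety in robust optimization

We collect scenarios and multipliers in one variable $w=(\tau,u,\mu)$ and put

$$W:=\mathcal T\times\mathcal V_1\times\dots\times\mathcal V_m\times\mathbb R^m_+,\qquad L(x,w):=f(x,\tau)+\sum_{i=1}^m\mu_ih_i(x,u_i).$$

Set $L(x,w):=-\infty$ for $w\notin W$. By (H), $L$ is jointly upper semicontinuous, and it is Lipschitz in $x$ uniformly on bounded subsets of $\mathbb R^n\times W$. Problem (P) consists in minimizing the proper lower semicontinuous function

$$\Phi:=F+\delta_S=\sup_{w\in W}L(\cdot,w)+\delta_\Omega.$$

Put $W_s:=\{w\in W\mid\|w\|^2\le2s\}$ and fix $s_0\ge1$ with $W_{s_0}\ne\emptyset$. For $s>s_0$, let

$$\Psi(z,s):=\max_{w\in W_s}L(z,w),$$

and let $W_s(z)$ be the set of maximizers.

**Definition 3.1** For $s>s_0$, the *Lagrangian tangency variety* $\Gamma_s$ is the set of $(z,c,v,\kappa)\in\Omega\times\mathbb R\times\mathbb R^n\times\mathbb R_+$ with the following properties. One has $c=\Psi(z,s)$, and there are $w_j\in W_s(z)$, $\xi_j\in\mathbb R^n$, $\sigma_j\ge0$ and $\theta_j\ge0$, $j=0,\dots,n$, with $\sum_j\theta_j=1$ and

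$$(\xi_j,\sigma_jw_j)\in\partial^+L(z,w_j),\qquad\sigma_j(2s-\|w_j\|^2)=0,\tag{3.1}$$

$$v\in\sum_j\theta_j\xi_j+N(z;\Omega),\qquad\kappa=s\sum_j\theta_j\sigma_j.\tag{3.2}$$

We denote by $\mathcal G$ the set of $(x,c,v)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ for which there are $s_k\to\infty$ and $(z_k,c_k,v_k,\kappa_k)\in\Gamma_{s_k}$ converging to $(x,c,v,0)$.

A diagonal argument shows that $\mathcal G$ is closed. For $C^1$ data, the inclusion in (3.1) reads

$$\xi_j=\nabla_xL(z,w_j),\qquad\nabla_wL(z,w_j)\in\sigma_jw_j+N(w_j;W).$$

Thus (3.1) is a tangency condition in $w$, and $\kappa_k\to0$ is a weak Palais–Smale condition in $w$.

We first express the subgradients of the truncated problem through $\Gamma_s$. The function $\Psi$ may be discontinuous in $s$, and no transversality between $W$ and the spheres is assumed.

**Lemma 3.1** *Let $\bar p=(\bar z,\bar s)\in\Omega\times(s_0,\infty)$, and let $(v,q)$ be a Fréchet subgradient at $\bar p$ of $(z,s)\mapsto\Psi(z,s)+\delta_\Omega(z)$. Then $(\bar z,\Psi(\bar p),v,\kappa)\in\Gamma_{\bar s}$ for some $\kappa\le\bar sq$.*

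**Proof** Take $U$ and $\varphi$ from Lemma 2.1, with $s_0<s<\bar s+1$ on $U$. Put $Q:=W_{\bar s+1}$ and

$$P_k(w,s):=\frac k2\Big(\frac{\|w\|^2}2-s\Big)_+^2,\qquad\Psi_k(z,s):=\max_{w\in Q}\big[L(z,w)-P_k(w,s)\big].$$

Each $\Psi_k$ is locally Lipschitz, and its Lipschitz constant in $z$ on a bounded set does not depend on $k$ or $s$. Clearly $\Psi_k\ge\Psi$ on $U$.

We also have $\Psi_k(\bar p)\to\Psi(\bar p)$. Indeed, at a maximizer defining $\Psi_k(\bar p)$, the penalty is at most $\max_QL(\bar z,\cdot)-\Psi(\bar p)$. All cluster points of such maximizers therefore lie in $W_{\bar s}$, and upper semicontinuity gives $\limsup_k\Psi_k(\bar p)\le\Psi(\bar p)$.

Let $p_k=(z_k,s_k)$ minimize $\Psi_k-\varphi$ on $U\cap(\Omega\times\mathbb R)$. Then

$$\|p_k-\bar p\|^2\le\Psi_k(p_k)-\varphi(p_k)\le\Psi_k(\bar p)-\varphi(\bar p)\to0.$$

Hence $p_k\to\bar p$ and $\Psi_k(p_k)\to\Psi(\bar p)$. For large $k$, Lemma 2.2(iii) gives

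$$\nabla\varphi(p_k)\in\partial\Psi_k(p_k)+N(z_k;\Omega)\times\{0\}.$$

By Lemma 2.2(i) and Carathéodory's theorem, we can choose convex weights $\theta_{kj}$, differentiability points $p_{kj}=(z_{kj},s_{kj})$ of $\Psi_k$, $j=0,\dots,n+1$, and $\zeta_k\in N(z_k;\Omega)$ as follows. Writing $(\xi_{kj},\sigma_{kj}):=\nabla\Psi_k(p_{kj})$, we have

$$p_{kj}\to\bar p,\quad\Psi_k(p_{kj})\to\Psi(\bar p),\quad\sum_j\theta_{kj}\xi_{kj}+\zeta_k\to v,\quad\sum_j\theta_{kj}\sigma_{kj}\to q.\tag{3.3}$$

Let $w_{kj}\in Q$ be a maximizer defining $\Psi_k(p_{kj})$. The inequality

$$L(z,w)\le\Psi_k(z,s)+P_k(w,s)\qquad(z\in\mathbb R^n,\ s\in\mathbb R,\ w\in Q)\tag{3.4}$$

is an equality at $(z_{kj},s_{kj},w_{kj})$. Differentiating in $s$ gives

$$\sigma_{kj}=k\Big(\frac{\|w_{kj}\|^2}2-s_{kj}\Big)_+\ge0.\tag{3.5}$$

The vectors $\xi_{kj}$ and $w_{kj}$ are bounded. Along a subsequence, $\theta_{kj}\to\theta_j$, $\xi_{kj}\to\xi_j$ and $w_{kj}\to w_j$. Let $J:=\{j\mid\theta_j>0\}$. For $j\in J$, the numbers $\sigma_{kj}$ are bounded by (3.3) and (3.5), so we may assume that $\sigma_{kj}\to\sigma_j$. Then

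$$v\in\sum_{j\in J}\theta_j\xi_j+N(\bar z;\Omega),\qquad\sum_{j\in J}\theta_j\sigma_j\le q.\tag{3.6}$$

Fix $j\in J$. By (3.5), $w_j\in W_{\bar s}$ and $\sigma_j(2\bar s-\|w_j\|^2)=0$. Furthermore,

$$L(z_{kj},w_{kj})=\Psi_k(p_{kj})+\frac{\sigma_{kj}^2}{2k}\to\Psi(\bar p).$$

Upper semicontinuity gives $L(\bar z,w_j)\ge\Psi(\bar p)$. Consequently $w_j\in W_{\bar s}(\bar z)$ and $L(z_{kj},w_{kj})\to L(\bar z,w_j)$. For large $k$, the sets $Q$ and $W$ coincide near $w_{kj}$, so (3.4) with $s=s_{kj}$ yields

$$(\xi_{kj},\sigma_{kj}w_{kj})\in\widehat\partial^+L(z_{kj},w_{kj}).$$

Passing to the limit proves (3.1).

It remains to reduce the number of points. The polytope

$$\Big\{\theta'\in\mathbb R_+^J\ \Big|\ \sum_j\theta_j'=1,\ \sum_j\theta_j'\xi_j=\sum_j\theta_j\xi_j\Big\}$$

is given by $n+1$ equations. A vertex minimizing $\sum_j\theta'_j\sigma_j$ has at most $n+1$ nonzero coordinates and still satisfies (3.6). Repeating a point with weight zero if necessary, we obtain (3.2). ∎

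The next theorem is the basis of the existence results.

**Theorem 3.1** *Let (H) hold.*

(i) *If $(x,c,v)\in\mathcal G$, then $x\in D$ and $F(x)\le c$.*

(ii) *If $x\in D$ and $v\in\partial\Phi(x)$, then $(x,F(x),v)\in\mathcal G$.*

(iii) *If $\Omega$ and all the functions $f(\cdot,\tau)$ and $h_i(\cdot,u_i)$ are convex, then $\mathcal G$ consists exactly of the triples in* (ii).

**Proof** (i) Take sequences as in Definition 3.1. Then $x\in\Omega$. Each $w\in W$ belongs to $W_{s_k}$ for large $k$, so $L(z_k,w)\le c_k$. Hence $L(x,w)\le c$ for every $w\in W$, that is, $\Phi(x)\le c$.

(ii) Since $\mathcal G$ is closed, we may assume that $v\in\widehat\partial\Phi(x)$. Take $U$ and $\varphi$ from Lemma 2.1 and define

$$\rho(s):=\min_{z\in\Omega\cap U}\big[\Psi(z,s)-\varphi(z)\big],\qquad s>s_0.$$

This function is finite and nondecreasing, and $\rho\le\Phi(x)-\varphi(x)=0$. By Lebesgue's theorem it is differentiable almost everywhere, with $\int_{s_0+1}^\infty\rho'(s)\,ds<\infty$. As $1/s$ is not integrable at infinity, there are differentiability points $s_k\to\infty$ with

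$$s_k\rho'(s_k)\to0.\tag{3.7}$$

Let $z_k$ attain $\rho(s_k)$, and pass to a subsequence with $z_k\to z\in\Omega\cap U$. The argument of (i) and the bound $\rho\le0$ give

$$\varphi(z)+\|z-x\|^2\le\Phi(z)\le\liminf_k\Psi(z_k,s_k)\le\limsup_k\Psi(z_k,s_k)\le\varphi(z).$$

Thus $z=x$ and $\Psi(z_k,s_k)\to F(x)$. In particular, $z_k$ is interior to $U$ for large $k$.

We have $\Psi(z',s)\ge\varphi(z')+\rho(s)$ for $z'\in\Omega\cap U$ and $s>s_0$, with equality at $(z_k,s_k)$. Hence $(\nabla\varphi(z_k),\rho'(s_k))$ is a Fréchet subgradient of $\Psi+\delta_\Omega$ at that point. Lemma 3.1 provides

$$\big(z_k,\Psi(z_k,s_k),\nabla\varphi(z_k),\kappa_k\big)\in\Gamma_{s_k},\qquad0\le\kappa_k\le s_k\rho'(s_k).$$

By (3.7), these points converge to $(x,F(x),v,0)$.

(iii) If $(\xi,\eta)\in\widehat\partial^+L(z,w)$, then Lemma 2.2(i) and convexity give

$$L(x',w)\ge L(z,w)+\langle\xi,x'-z\rangle\quad\text{for all }x'.$$

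Since $L(x',\cdot)$ is upper semicontinuous, the inequality persists for $(\xi,\eta)\in\partial^+L(z,w)$. Averaging it with the weights in (3.2) and using the convexity of $\Omega$, we get $\Phi(x')\ge c+\langle v,x'-z\rangle$ for all $x'$ and all $(z,c,v,\kappa)\in\Gamma_s$. In the limit, $\Phi(x')\ge c+\langle v,x'-x\rangle$ for $(x,c,v)\in\mathcal G$. Together with (i), this gives $c=F(x)$ and $v\in\partial\Phi(x)$. ∎

**Remark 3.1** The number $n+1$ in Definition 3.1 cannot be lowered. Take $\Omega=\mathbb R^n$, $m=0$ and $f(x,\tau)=\langle x,\tau\rangle$, where $\mathcal T$ is the vertex set of a regular $n$-simplex centered at the origin. Then $0\in\partial\Phi(0)$, but convex combinations of $n$ vertices stay away from $0$.

Under the assumptions of [6], our estimate is at least as tight as the one used there.

**Theorem 3.2** *Let the uncertainty sets be compact, and let (H) and (B) hold. If $(x,c,v)\in\mathcal G$ and (RQ) holds at $x$, then $c=F(x)$ and $v\in M(x)$.*

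**Proof** Take sequences as in Definition 3.1, with associated $\theta_{kj}$, $\xi_{kj}$, $w_{kj}=(\tau_{kj},u_{kj},\mu_{kj})$ and $\zeta_k\in N(z_k;\Omega)$. Replacing one multiplier by zero keeps $w_{kj}$ in $W_{s_k}$. Since $w_{kj}$ is a maximizer,

$$\mu_{kji}\,h_i(z_k,u_{kji})\ge0.\tag{3.8}$$

Choose $(\xi'_{kj},\eta'_{kj})\in\widehat\partial^+L(z'_{kj},w'_{kj})$ such that $(z'_{kj},w'_{kj},\xi'_{kj})$ lies within $1/k$ of $(z_k,w_{kj},\xi_{kj})$. Lemma 2.2, applied to $L(\cdot,w'_{kj})$, gives $\xi'_{kj}=a_{kj}+\sum_i\mu'_{kji}b_{kji}$ with

$$a_{kj}\in\operatorname{co}\partial_xf(z'_{kj},\tau'_{kj}),\qquad b_{kji}\in\operatorname{co}\partial_xh_i(z'_{kj},u'_{kji}).$$

These vectors are bounded by (H) and compactness. With $\nu_{kji}:=\theta_{kj}\mu_{kji}$, it follows that

$$v_k=\sum_j\theta_{kj}a_{kj}+\sum_{j,i}\nu_{kji}b_{kji}+\zeta_k+o(1).$$

Put $t_k:=(1+\sum_{j,i}\nu_{kji})^{-1}$. Along a subsequence, the sequences $\theta_{kj},\tau_{kj},u_{kji},a_{kj},b_{kji},t_k$ and $t_k\nu_{kji}$ converge to $\theta_j,\tau_j,u_{ji},a_j,b_{ji},t$ and $\nu_{ji}$. Then $t+\sum_{j,i}\nu_{ji}=1$ and

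$$tv\in t\sum_j\theta_ja_j+\sum_{j,i}\nu_{ji}b_{ji}+N(x;\Omega).\tag{3.9}$$

If $\nu_{ji}>0$, then (3.8) and upper semicontinuity give $h_i(x,u_{ji})\ge0$. As $x\in S$, we get $H_i(x)=0$ and $u_{ji}\in\mathcal V_i(x)$. Condition (B) and Carathéodory's theorem then give $b_{ji}\in G_i(x)$. Thus $t=0$ would contradict (RQ). Hence $t>0$, and the numbers $\nu_{kji}$ are bounded.

Next,

$$c_k=\sum_j\theta_{kj}L(z_k,w_{kj})\le\sum_j\theta_{kj}f(z_k,\tau_{kj})+\sum_{j,i}\nu_{kji}H_i(z_k).$$

The functions $H_i$ are continuous and $H_i(x)\le0$. Using Theorem 3.1(i), we obtain

$$F(x)\le c\le\sum_j\theta_jf(x,\tau_j)\le F(x).$$

So $c=F(x)$, and $\tau_j\in\mathcal T(x)$ whenever $\theta_j>0$. For these $j$, condition (B) gives $a_j\in G_0(x)$. Dividing (3.9) by $t$ shows that $v\in M(x)$. ∎

## 4 Asymptotic conditions without constraint qualifications

We now use $\mathcal G$ to define critical values and values at infinity.

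**Definition 4.1** Let $y\in\mathbb R\cup\{+\infty\}$. A sequence $(x_k,c_k,v_k)\in\mathcal G$ *escapes below $y$* if $\|x_k\|\to\infty$ and $c_k\le y$ for all $k$. The following sets consist of the limits $c=\lim_kc_k$ along such sequences.

| Set | Range of $c$ | Condition on the sequence |
|---|---|---|
| $\widetilde K^\sharp_y$ (Palais–Smale) | $\mathbb R$ | $v_k\to0$ |
| $K^\sharp_y$ (weak Palais–Smale) | $\mathbb R$ | $\lVert x_k\rVert\,\lVert v_k\rVert\to0$ |
| $T^\sharp_y$ (tangency) | $\mathbb R\cup\{-\infty\}$ | $v_k\in\mathbb Rx_k$ |
| $\Theta^\sharp_y$ | $\mathbb R$ | $v_k\in\mathbb Rx_k$ and $\lVert x_k\rVert\,\lVert v_k\rVert\to0$ |

The set of critical values is

$$C^\sharp_y:=\{c\le y\mid(x,c,0)\in\mathcal G\text{ for some }x\}.$$

We omit the subscript when $y=+\infty$.

By definition, $\Theta^\sharp_y\subset K^\sharp_y\cap T^\sharp_y$ and $K^\sharp_y\subset\widetilde K^\sharp_y$. Put

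$$X_y:=\{x\in S\mid F(x)\le y\},\qquad\omega:=\liminf_{\|x\|\to\infty}\Phi(x).$$

**Lemma 4.1** *Let (H) hold, and let $X_y$ be unbounded for some $y\in\mathbb R$. Then $\omega\in T^\sharp_y$. If $\omega>-\infty$, then also $\omega\in\Theta^\sharp_y$.*

**Proof** We have $\omega\le y$. There are nonzero $a_k\in X_y$ with $r_k:=\|a_k\|\to\infty$ and $\Phi(a_k)\to\omega$. Indeed, if $\omega<y$, take a tail of any sequence realizing the lower limit. If $\omega=y$, take any sequence in $X_y$ tending to infinity. Define

$$e_k(x):=\frac{\|x\|^2}{r_k^2}-1,\qquad A_k:=\{x\mid|e_k(x)|\le\tfrac12\},\qquad d_k:=\Phi(a_k)-\min_{A_k}\Phi+\frac1k.$$

Let $x_k$ minimize $\Phi+4d_ke_k^2$ on the compact set $A_k$. On the boundary of $A_k$, this function is at least $\min_{A_k}\Phi+d_k>\Phi(a_k)$. Hence $x_k$ is interior to $A_k$ and $\Phi(x_k)\le\Phi(a_k)\le y$. Therefore

$$v_k:=-16\,d_k\,e_k(x_k)\,\frac{x_k}{r_k^2}\in\widehat\partial\Phi(x_k),\qquad\|x_k\|\,\|v_k\|\le12d_k.$$

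Since $\|x_k\|\to\infty$, we have $\Phi(x_k)\to\omega$. Theorem 3.1(ii) gives $(x_k,\Phi(x_k),v_k)\in\mathcal G$, so $\omega\in T^\sharp_y$. If $\omega$ is finite, then $\min_{A_k}\Phi\to\omega$. Hence $d_k\to0$ and $\omega\in\Theta^\sharp_y$. ∎

This gives a qualification-free counterpart of [6, Theorem 4.1]. When $\alpha^*>-\infty$, robust properness at the sublevel $y$ in the sense of [6] is the same as boundedness of $X_y$.

**Theorem 4.1** *Let (H) hold and let $y\in\mathbb R$. Then $\min T^\sharp=\omega$, and $X_y$ is bounded if and only if $T^\sharp_y=\emptyset$. If $\alpha^*>-\infty$, these two conditions are also equivalent to each of $\widetilde K^\sharp_y=\emptyset$, $K^\sharp_y=\emptyset$ and $\Theta^\sharp_y=\emptyset$.*

**Proof** By Theorem 3.1(i), a sequence escaping below $y$ has $x_k\in X_y$. So all four sets are empty if $X_y$ is bounded. The converse implications follow from Lemma 4.1 and $\omega\ge\alpha^*$.

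Theorem 3.1(i) also shows that every element of $T^\sharp$ is at least $\omega$. In particular, $T^\sharp=\emptyset$ if $\omega=+\infty$. Otherwise, Lemma 4.1 at any real level above $\omega$ gives $\omega\in T^\sharp$. ∎

We turn to the size of these sets. Call a definable set $E\subset\mathbb R^n\times\mathbb R\times\mathbb R^n$ *exact* if every definable curve $(x(t),c(t),v(t))$ in $E$, defined on an open interval, satisfies

$$c'(t)=\langle v(t),x'(t)\rangle\quad\text{for all but finitely many }t.$$

Definable subsets of exact sets are exact. If $E$ is exact, then

$$\{c\mid(x,c,0)\in E\text{ for some }x\}\ \text{ is finite}.\tag{4.1}$$

Otherwise this set would contain an interval, and a definable curve $(x(t),t,0)$ in $E$ would give $1=0$.

The next lemma is a form of the stability result of Schechtman [16]. We include a proof because here $c$ need not be a function of $x$.

**Lemma 4.2** *Let $(E_s)_{s>s_0}$ be a definable family of exact sets. Then the set $E$ of all limits of sequences $e_k\in E_{s_k}$ with $s_k\to\infty$ is exact.*

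**Proof** We use the following observation.

$(*)$ Suppose that, for each $t$ in an open interval, a definable property of $(t,s)$ holds for all large $s$. Then it holds on $I'\times(b,\infty)$ for some open subinterval $I'$ and some $b$.

This is true because a threshold for $s$ can be chosen definably in $t$, and is then bounded on a subinterval.

The set $E$ is definable. If it is not exact, there is a definable $C^1$ curve $\gamma=(x,c,v)$ in $E$ with $c'\ne\langle v,x'\rangle$ throughout an open interval $I$. For each $t$, the definable function $s\mapsto\operatorname{dist}(\gamma(t),E_s)$ has lower limit zero at infinity, and therefore tends to zero. By definable choice there are

$$\tilde\gamma(t,s)=(\tilde x,\tilde c,\tilde v)(t,s)\in E_s,\qquad\tilde\gamma(t,s)\to\gamma(t)\quad(s\to\infty).$$

By $(*)$ and cell decomposition, after shrinking $I$, the map $\tilde\gamma$ is defined and $C^1$ on $I\times(b,\infty)$.

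We claim that $\partial_t\tilde\gamma(t,s)\to\gamma'(t)$ for all but finitely many $t$. Let $g(t,s)$ be a coordinate of $\tilde\gamma(t,s)-\gamma(t)$. The limit $\lim_s\partial_tg(t,s)\in[-\infty,+\infty]$ exists and is definable in $t$. Suppose it is nonzero for infinitely many $t$. After changing the sign of $g$ if necessary, it exceeds some $\varepsilon>0$ on an interval. By $(*)$, there are $t_1<t_2$ with

$$g(t_2,s)-g(t_1,s)\ge\varepsilon(t_2-t_1)\quad\text{for all large }s.$$

This contradicts $g(t,s)\to0$ and proves the claim.

Thus, for $t$ in a subinterval, $\partial_t\tilde c-\langle\tilde v,\partial_t\tilde x\rangle$ has a nonzero limit as $s\to\infty$. By $(*)$, for some fixed $s$ this expression is nonzero on a whole interval of $t$. This contradicts the exactness of $E_s$. ∎

**Theorem 4.2** *Let (H) hold, and let $\Omega$, $\mathcal T$, $\mathcal V_i$, $f$ and $h_i$ be definable. Then $C^\sharp$, $K^\sharp$, $\Theta^\sharp$ and $T^\sharp$ are finite, and $T^\sharp\cap\mathbb R=\Theta^\sharp$.*

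**Proof** The family $(\Gamma_s)$ and the set $\mathcal G$ are given by first-order formulas in the data, so they are definable. Let $E_s$ be the projection of $\Gamma_s$ onto the variables $(z,c,v)$.

Fix $s$ and a definable curve $(z,c,v)$ in $E_s$. Choose $w_j,\xi_j,\sigma_j,\theta_j$ definably along it, and put $\zeta:=v-\sum_j\theta_j\xi_j\in N(z;\Omega)$. We have $c=L(z,w_j)$ for each $j$. Lemma 2.3, applied to $-L$ and to $\delta_\Omega$, shows that for all but finitely many $t$,

$$c'=\langle\xi_j,z'\rangle+\sigma_j\langle w_j,w_j'\rangle,\qquad\langle\zeta,z'\rangle=0.$$

If $\sigma_j(t)>0$, then $\|w_j(\cdot)\|^2$ attains its maximum $2s$ at $t$. Hence $\sigma_j\langle w_j,w_j'\rangle=0$. Averaging with the weights $\theta_j$ gives $c'=\langle v,z'\rangle$. Thus each $E_s$ is exact, and $\mathcal G$ is exact by Lemma 4.2. By (4.1), $C^\sharp$ is finite.

For $r>0$, the rescaled set

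$$\mathcal G_r:=\{(x/r,\,c,\,rv)\mid(x,c,v)\in\mathcal G\}$$

is also exact. By Lemma 4.2, so is the limit set $\mathcal G_\infty$ of this family as $r\to\infty$. Let $c\in K^\sharp$, with sequence $(x_k,c_k,v_k)$. Taking $r_k=\|x_k\|$ and a subsequence, we get $(e,c,0)\in\mathcal G_\infty$ for some unit vector $e$. By (4.1), $K^\sharp$ is finite, and so is its subset $\Theta^\sharp$.

Finally, let $\bar c\in T^\sharp\cap\mathbb R$. The definable function

$$r\mapsto\inf\{|c-\bar c|\mid(x,c,\lambda x)\in\mathcal G,\ \lambda\in\mathbb R,\ \|x\|=r\}$$

has lower limit zero at infinity, and so tends to zero. Hence there is a definable curve $(x(r),c(r),\lambda(r)x(r))$ in $\mathcal G$ with $\|x(r)\|=r$ and $c(r)\to\bar c$. Exactness gives $c'(r)=\lambda(r)r$ for large $r$. The definable function $rc'(r)$ has a limit in $[-\infty,+\infty]$, and this limit is zero because $c(r)$ converges. Therefore

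$$\|x(r)\|\,\|\lambda(r)x(r)\|=r|c'(r)|\to0,$$

which shows that $\bar c\in\Theta^\sharp$. ∎

No finiteness is claimed for $\widetilde K^\sharp$. The next example shows that Theorem 4.2 fails for the sets of [6].

*Example 4.1* Let $m=0$, $\Omega=[0,1]\times\mathbb R$, $\mathcal T=[0,1]$ and

$$f(x,\tau)=\tau-2|x_1-\tau|.$$

All assumptions of [6] hold. On $\Omega$ we have $F(x)=x_1$, $\mathcal T(x)=\{x_1\}$ and $G_0(x)=[-2,2]\times\{0\}$. Hence $\mathcal R\equiv0$, $\Lambda(\mathrm P)=\Omega$ and

$$C_y(\mathrm P)=\widetilde K^\infty_y(\mathrm P)=K^\infty_y(\mathrm P)=T^\infty_y(\mathrm P)=[0,y]\qquad(0\le y\le1).$$

In Definition 3.1, all $\sigma_j$ vanish because $\tau^2<2s$. For $0<z_1<1$,

$$\partial^+L(z,z_1)=\{(-2a,\,0,\,1+2a)\mid|a|\le1\},$$

so (3.1) forces $\xi_j=(1,0)$. Thus every $(x,c,v)\in\mathcal G$ has $c=x_1$, and $v=(1,0)$ if $0<x_1<1$. All five sets of Definition 4.1 are therefore contained in $\{0,1\}$.

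## 5 Solution existence without constraint qualifications

We can now state the main result.

**Theorem 5.1** *Let $\Omega$ and the uncertainty sets be closed, let $D\ne\emptyset$, and let (H) hold. Then*

$$\alpha^*=\min\big(C^\sharp\cup T^\sharp\big),\tag{5.1}$$

*and $\alpha^*\in C^\sharp\cup\Theta^\sharp$ whenever $\alpha^*>-\infty$. Moreover, the following are equivalent.*

(i) *Problem (P) has an optimal solution.*

(ii) *$\alpha^*>-\infty$ and $\widetilde K^\sharp_{F(\bar x)}\subset C^\sharp_{F(\bar x)}$ for some $\bar x\in D$.*

(iii) *$\alpha^*>-\infty$ and $K^\sharp_{F(\bar x)}\subset C^\sharp_{F(\bar x)}$ for some $\bar x\in D$.*

(iv) *$\alpha^*>-\infty$ and $\Theta^\sharp_{F(\bar x)}\subset C^\sharp_{F(\bar x)}$ for some $\bar x\in D$.*

(v) *$T^\sharp_{F(\bar x)}\subset C^\sharp_{F(\bar x)}$ for some $\bar x\in D$.*

(vi) *Some $c\in C^\sharp$ satisfies $c\le\min T^\sharp$.*

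*If the data are definable, all the sets in* (5.1) *and* (iii)–(vi) *are finite.*

**Proof** By Theorem 3.1(i), every element of each set in Definition 4.1 is at least $\alpha^*$.

Suppose that $\bar x$ is an optimal solution. Then $F(\bar x)=\alpha^*$ is finite and $0\in\widehat\partial\Phi(\bar x)$. Theorem 3.1(ii) gives $\alpha^*\in C^\sharp_{F(\bar x)}$. Every set at the sublevel $F(\bar x)$ is contained in $\{\alpha^*\}$. Hence (ii)–(vi) and (5.1) hold.

Suppose that (P) has no optimal solution, and take any $\bar x\in D$. Since $\Phi$ is lower semicontinuous, no minimizing sequence has a bounded subsequence. Thus $X_{F(\bar x)}$ is unbounded and $\omega=\alpha^*$. By Lemma 4.1, $\alpha^*\in T^\sharp_{F(\bar x)}$, which proves (5.1). If $\alpha^*$ is finite, the same lemma gives

$$\alpha^*\in\Theta^\sharp_{F(\bar x)}\subset K^\sharp_{F(\bar x)}\subset\widetilde K^\sharp_{F(\bar x)}.$$

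On the other hand, each $c\in C^\sharp$ satisfies $c\ge F(x)>\alpha^*$ for some $x\in D$, by Theorem 3.1(i). Hence (ii)–(vi) all fail.

The last assertion is Theorem 4.2. ∎

Conditions (ii), (iii) and (v) follow the pattern of [6, 7], while (5.1) and (vi) follow that of [10, 14]. We next recover [6, Theorem 5.2], with (RQ) required only at infinity.

**Corollary 5.1** *Let the uncertainty sets be compact, and let (H), (B) and $(\mathrm{RQ})_\infty$ hold. Then, for every $y$,*

$$\widetilde K^\sharp_y\subset\widetilde K^\infty_y(\mathrm P),\qquad K^\sharp_y\subset K^\infty_y(\mathrm P),\qquad T^\sharp_y\cap\mathbb R\subset T^\infty_y(\mathrm P).$$

*Under (RQ), also $C^\sharp_y\subset C_y(\mathrm P)$. Let $Z_y$ be any one of $\widetilde K^\infty_y(\mathrm P)$, $K^\infty_y(\mathrm P)$ and $T^\infty_y(\mathrm P)$. Under $(\mathrm{RQ})_\infty$, problem (P) has an optimal solution if and only if $\alpha^*>-\infty$ and $Z_{F(\bar x)}\subset C_{F(\bar x)}(\mathrm P)$ for some $\bar x\in S$.*

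**Proof** The inclusions follow from Theorem 3.2.

If $\alpha^*$ is finite and not attained, the preceding proof gives $\alpha^*\in\Theta^\sharp_{F(\bar x)}\subset Z_{F(\bar x)}$ for every $\bar x\in S$. But $\alpha^*\notin C_{F(\bar x)}(\mathrm P)$, since this set consists of attained values.

If $\bar x$ is optimal, then $Z_{F(\bar x)}\subset\{\alpha^*\}$. This set can be nonempty only if the solution set is unbounded. In that case (RQ) holds at some optimal solution $x$, and Theorems 3.1 and 3.2 give $0\in M(x)$. Hence $\alpha^*\in C_{F(\bar x)}(\mathrm P)$. ∎

For smooth unconstrained data, Theorem 5.1 gives a variational principle for inf-sup values.

**Corollary 5.2** *Let $f:\mathbb R^n\times\mathbb R^l\to\mathbb R$ be of class $C^1$, and let $\alpha^*=\inf_x\sup_\tau f(x,\tau)$ be finite. Then there are points $z_k$, scenarios $\tau_{k0},\dots,\tau_{kn}$ and convex weights $\theta_{kj}$ such that*

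$$f(z_k,\tau_{k0})=\dots=f(z_k,\tau_{kn})\to\alpha^*,$$

$$(1+\|z_k\|)\Big\|\sum_j\theta_{kj}\nabla_xf(z_k,\tau_{kj})\Big\|+\sum_j\theta_{kj}(1+\|\tau_{kj}\|)\,\|\nabla_\tau f(z_k,\tau_{kj})\|\to0.$$

**Proof** Apply Theorem 5.1 with $\Omega=\mathbb R^n$, $\mathcal T=\mathbb R^l$ and $m=0$. As $\alpha^*\in C^\sharp\cup\Theta^\sharp$, the quantity $|c-\alpha^*|+(1+\|x\|)\|v\|$ has infimum zero on $\mathcal G$. By Definition 3.1, there are $(z_k,c_k,v_k,\kappa_k)\in\Gamma_{s_k}$ with $c_k\to\alpha^*$, $(1+\|z_k\|)\|v_k\|\to0$ and $\kappa_k\to0$.

Take the associated scenarios and weights. Then $f(z_k,\tau_{kj})=c_k$, $v_k=\sum_j\theta_{kj}\nabla_xf(z_k,\tau_{kj})$ and $\nabla_\tau f(z_k,\tau_{kj})=\sigma_{kj}\tau_{kj}$. If $\sigma_{kj}>0$, then $\|\tau_{kj}\|^2=2s_k\ge1$. So the second sum is at most $4\kappa_k$. ∎

The next example shows that the sets of [6] have to be changed in order to remove the assumptions made there.

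*Example 5.1* Each of the following problems in $\mathbb R^2$ satisfies (H), has $\alpha^*=0$, and has no optimal solution. In each, $\mathcal R\ge1$ on $D$. Thus $\widetilde K_y^\infty(\mathrm P)=K_y^\infty(\mathrm P)=\emptyset$ for all real $y$, and the Palais–Smale criteria of [6] would predict a solution. In contrast, $0\in\Theta^\sharp\setminus C^\sharp$ by the proof of Theorem 5.1.

(a) *Only (RQ) fails.* Take $\Omega=\mathbb R^2$, $f=e^{x_1}+x_2$ and $h_1=x_2^2$, with no uncertainty. Then $D=\mathbb R\times\{0\}$ and $M(x)=\{(e^{x_1},1)\}$.

(b) *Only compactness fails.* Take $\Omega=\mathbb R^2$, $m=0$, $\mathcal T=[0,\infty)$ and $f=e^{x_1}+x_2+\tau x_2^2$. The set $D$, and $M(x)$ for $x\in D$, are as in (a).

(c) *Only (B) fails.* Take $\Omega=\mathbb R\times[-1,1]$, $m=0$ and $\mathcal T=[0,1]$. Let $\beta$ be a $C^1$ function supported in $[-2,-\frac12]$, with $0\le\beta(t)\le|t|$ and $\beta(-1)=1$. Put

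$$f(x,\tau)=e^{x_1}+x_2+2\tau\beta(x_2/\tau),$$

where the last term is zero for $\tau=0$. Then $F(x)=e^{x_1}+|x_2|$ on $\Omega$. For $x_2\ge0$, we have $\partial f/\partial x_2=1$ for every $\tau$. For $x_2<0$, an active $\tau$ satisfies $\beta(t)=-t$ at $t=x_2/\tau$. Hence $\beta'(t)=-1$ and $\partial f/\partial x_2=-1$. The normals at $x_2=\pm1$ have the same signs as these derivatives, so $\mathcal R\ge1$.

The last example applies condition (vi) to a problem with a discontinuous worst-case objective.

*Example 5.2* Let $\Omega=\mathcal T=\mathbb R$, $m=0$, $a>0$ and

$$f(x,\tau)=e^x+a\big(1-(\tau x^2-1)^2\big).$$

Then $F(0)=1$ and $F(x)=e^x+a$ for $x\ne0$. For $z$ near a point $x\ne0$ and large $s$, the only maximizer in $W_s$ is $\tau=z^{-2}$. So the only element of $\mathcal G$ over $x\neq0$ is $(x,e^x+a,e^x)$, and $T^\sharp=\{a\}$.

The origin is a local minimizer of $F$, so Theorem 3.1 gives $\min C^\sharp=1$. By (vi), an optimal solution exists exactly when $a\ge1$. This solution is $x=0$. It is not critical in the sense of [6], because $\nabla_xf(0,\tau)=1$ for every $\tau$.

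## 6 Conclusions

For robust problems with closed uncertainty sets that satisfy (H) and have a feasible point of finite cost, we have characterized solvability without compactness of the uncertainty sets, closedness of the partial subdifferentials, or a constraint qualification. The characterization rests on tangency and weak Palais–Smale conditions in the scenarios and multipliers. It implies the theorem of [6], and for definable data it reduces to a comparison of finitely many values.

We have not given an algorithm for computing these values or an explicit bound on their number. Decision-dependent uncertainty sets also remain untreated, since the worst-case objective can then fail to be lower semicontinuous.
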